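\documentclass[pra,twocolumn,aps,10pt,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\def\>{\rangle}
\def\<{\langle}
\newcommand{\st}[1]{\mathbf{#1}}
\newcommand{\map}[1]{\mathscr{#1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\MED}{\operatorname{MED}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Proof{{\bf Proof.~}}
\def\qed{$\blacksquare$\medskip}

\begin{document}

\title{Measuring the incompatibility of unsharp quantum observables at a dimension-independent cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mutual eigenspace disturbance (MED) quantifies the incompatibility of two sharp observables, and can be estimated from a number of experiments that does not grow with the dimension. Gao {\em et al.}, who introduced it, asked whether a measure of this kind exists for unsharp observables, whose compatibility is not decided by commutators. Here we extend the MED to any number of arbitrary observables with finitely many outcomes. The extension vanishes exactly on jointly measurable families, is convex and monotone under post-processing, and can be estimated from a dimension-independent number of L\"uders measurements. We also show that unsharpness has an unavoidable price, even for strategies with indefinite causal order: the outcomes must be read, and the cost must grow with their number and exponentially with a power of the inverse error. For any sufficiently large fixed number of binary observables, the optimal sample complexity at error $\epsilon$ is $\exp(\epsilon^{-\Theta(1)})$.
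\end{abstract}

\maketitle

\emph{Introduction.}---Quantum theory contains observables that no single apparatus can measure together. Such observables are necessary for steering and for Bell violations, and they give advantages in state discrimination~\cite{invitation,review}. Their incompatibility has been quantified by the noise that removes it~\cite{invitation}, by the least disturbance that one measurement causes to another~\cite{HW}, and by the distance from the compatible families~\cite{Tendick}. These quantities are defined by optimizations over matrices of the size of the system. For unknown devices, the general route to them is tomography, whose cost is exponential in the number of particles.

Gao, Li, Mishra, Yan, Simonov, and Chiribella~\cite{Gao} avoided this cost for two sharp observables. Their mutual eigenspace disturbance (MED) is faithful, decreases under coarse-graining, and is a metric on von Neumann measurements. It can be estimated with error $\epsilon$ from $O(\epsilon^{-2})$ runs of the quantum switch~\cite{switch}, in every dimension. They left open the extension to more than two observables, and the existence of a similarly accessible measure for unsharp observables. The obstacle is that the switch detects noncommutativity, while noncommuting unsharp observables can be compatible. Other measures built from commutators~\cite{MK} meet the same obstacle.

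Later work showed that simulating the switch by ordinary circuits is exponentially expensive~\cite{Goldin,Cheng,Li}, and proposed a test of incompatibility for noisy versions of two sharp binary observables~\cite{Patra}. Post-measurement states are known to allow dimension-independent tests of several properties of a single measurement~\cite{Wang}, including its sharpness~\cite{Liu}. To our knowledge, no dimension-independent test of joint measurability was known for general observables.

In this paper we answer both questions of Ref.~\cite{Gao} for observables with finitely many outcomes. We define a faithful measure that equals the MED on sharp pairs, and we estimate it with a number of experiments independent of the dimension. We then prove that the main respects in which our protocols are more demanding than the original one are unavoidable.

\emph{MED of arbitrary observables.}---Let the system have dimension $d\ge2$. We use the normalized trace $\tau:=\Tr/d$ and the norms $\|X\|_1:=\tau(|X|)$ and $\|X\|_2:=\sqrt{\tau(X^\dag X)}$. For sharp observables with projectors $(P_a)$ and $(Q_b)$, the definition of Ref.~\cite{Gao} reads
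\begin{align}\label{old}
\MED(P,Q)^2=1-\sum_{a,b}\tau(P_aQ_bP_aQ_b)\,.
\end{align}

Now let $\st E=(E^1,\dots,E^m)$ be a family of $m\ge2$ observables, that is, POVMs $E^x=(E^x_a)_a$, each with at most $k$ outcomes. Let $\Omega$ be the set of outcome strings $\lambda=(\lambda_1,\dots,\lambda_m)$. For operators $G=(G_\lambda)_{\lambda\in\Omega}$, the marginals are $G^y_a:=\sum_{\lambda:\lambda_y=a}G_\lambda$. The family is {\em compatible}, or jointly measurable, if it consists of the marginals of a POVM $G$. Its distance from the compatible families is
\begin{align}
\dist(\st E):=\min_{G~{\rm POVM}}~\max_y\sum_a\|E^y_a-G^y_a\|_1\,.
\end{align}

Suppose that an experimenter measures $E^x$ exactly, and then tries to recover the statistics of the other observables. The smallest possible error $\Delta_x(\st E)$ is given by
\begin{align}\label{Delta}
\Delta_x(\st E)^2:=\min_{G:\,G^x=E^x}\frac1{m-1}\sum_{y\ne x}\sum_a\|E^y_a-G^y_a\|_2^2\,,
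\end{align}
where $G$ ranges over POVMs on $\Omega$. This is a Hilbert-Schmidt relative of the disturbance measure of Heinosaari and Wolf~\cite{HW}. We define
\begin{align}\label{new}
\MED(\st E):=\sqrt{\frac1m\sum_{x=1}^m\max_{\st E'}\Delta_x(\st E')^2}\,,
\end{align}
where $\st E'$ ranges over the coarse-grainings of $\st E$, obtained by merging outcomes within each observable.

\begin{theorem}\label{thm:prop}
The quantity (\ref{new}) has the following properties:
\begin{enumerate}
\item it is {\em symmetric, nonnegative, and convex};
\item it is {\em faithful}, with the dimension-independent bounds
\[
\dist(\st E)/\sqrt{km}\le\MED(\st E)\le3k\,\dist(\st E)^{1/4}\,;
\]
\item it is {\em nonincreasing} under stochastic post-processing of each observable, and under pre-processing by a unital channel;
\item it {\em equals the original MED} (\ref{old}) on sharp pairs, and hence is a metric on von Neumann measurements. For $m$ sharp observables, $\mu\le\MED(\st E)\le\sqrt{m/2}\,\mu$, where $\mu^2$ is the average of (\ref{old}) over the pairs. For von Neumann measurements, $\MED(\st E)=\mu$;
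\item it is {\em maximal for mutually unbiased bases}: $\MED(\st E)\le\sqrt{1-1/\min\{k,d\}}$, and the value $\sqrt{1-1/d}$ is attained if and only if the observables measure pairwise unbiased bases, up to a random splitting of the outcomes.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{AppA}.

\emph{Experimental setup.}---Each observable is given as a black box implementing its L\"uders instrument. The box returns an outcome $a$ and transforms the state as $\rho\mapsto\sqrt{E^x_a}\,\rho\sqrt{E^x_a}$. We also consider {\em yes/no tests}, namely the L\"uders instruments of the binary observables $(E^x_a,I-E^x_a)$. For $k=2$ the two kinds of access coincide. Our main result is the following.

\begin{theorem}\label{thm:main}
In every dimension, $\MED(\st E)$ can be estimated with error at most $\epsilon$, with probability at least $1-\delta$, from either
\begin{enumerate}
\item[(a)] $\exp[\poly(m,k,1/\epsilon)]\,\log(2/\delta)$ yes/no tests, or
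\item[(b)] $\exp\exp[\poly(m,k,1/\epsilon)]\,\log(2/\delta)$ uses of the L\"uders instruments.
\end{enumerate}
The polynomials do not depend on $d$. Both protocols are ordinary quantum circuits, with definite causal order.
\end{theorem}

By property 2, compatible families can therefore be distinguished from families with $\dist(\st E)\ge\epsilon$ at a cost independent of $d$.

The idea is to solve the optimization (\ref{Delta}) without learning the matrices that appear in it. In Appendix~\ref{AppB} we show that a form of the matrix multiplicative weights method~\cite{TRW,AK} converges in a number of steps independent of $d$. Each step only forms linear combinations of operators and applies scalar functions to them. Hence $\Delta_x^2$ is close to the normalized trace of one polynomial in the effects, the same in all dimensions.

In Appendix~\ref{AppC} we measure this trace. For (a), we convert an irreversible yes/no test into a unitary gate that encodes its effect, and we run the iteration coherently. For (b), we measure the monomials one at a time in an interferometer.

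\emph{The price of unsharpness.}---The protocol of Ref.~\cite{Gao} ignores the outcomes, and its cost is polynomial in $1/\epsilon$ and independent of $k$. None of these features survives for general observables.

We prove this for arbitrary strategies, including those with indefinite causal order~\cite{OCB}. A strategy assigns to each of its possible results a probability $\Tr[W(J_1\otimes J_2\otimes\cdots)]$, where the $J_i$ are the Choi operators of the calls and $W\ge0$. The probabilities sum to one whenever the calls are channels. We allow $N$ calls to each box and require confidence $9/10$.

\begin{theorem}\label{thm:lower}
The following bounds hold for all strategies.
\begin{enumerate}
\item[(a)] Estimating the MED with error $\epsilon$ in all dimensions requires $N\ge\exp[\Omega(\epsilon^{-1/5})]$ for pairs with at most $111$ outcomes, and $N\ge\exp[\Omega(\epsilon^{-1/20})]$ for any fixed number $m\ge112$ of binary observables. This holds even if both L\"uders instruments and yes/no tests are available.
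\item[(b)] Consider {\em any} faithful measure of incompatibility that is nonincreasing under coarse-graining. Estimating it with a sufficiently small constant error requires $N=\Omega(\sqrt k)$ calls to the L\"uders instruments, already for two qubit observables. If the outcomes are not read, no number of calls suffices.
\item[(c)] If the boxes return only outcomes, estimating the MED of two binary observables with error $1/10$ requires $N=\Omega(\sqrt d)$ in even dimension $d$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:main}(a) and \ref{thm:lower}(a) together show that, for fixed $m\ge112$, the optimal number of L\"uders measurements for binary observables is
\begin{align}
N=\exp\big(\epsilon^{-\Theta(1)}\big)\,.
\end{align}
The exponential cost is not caused by our choice of measure. The proof, in Appendix~\ref{AppD}, shows that it is already incurred in distinguishing $\dist=0$ from $\dist\ge\epsilon$. It therefore applies to every faithful measure bounded below by a power of $\dist$, such as the least weight of noise that makes a family compatible. Parts (b) and (c) are proved in Appendix~\ref{AppE}. Part (c) adapts an example of Liu, Ye, Cai, and Eisert~\cite{Liu} to binary observables and indefinite causal order.

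\emph{Conclusions and outlook.}---The incompatibility of arbitrary observables with finitely many outcomes can be measured at a cost that does not grow with the system. Unsharpness nevertheless changes the problem, since the dependence on the accuracy passes from polynomial to exponential. Our protocols establish scaling laws, and are not meant as practical procedures.

Several questions remain. We have not determined the power of $1/\epsilon$ in the exponent, and our lower bound does not cover very small families, such as two binary observables. For L\"uders instruments with three or more outcomes, our upper bound is doubly exponential, and we have no doubly exponential lower bound. Finally, we have not treated the compatibility of general channels, or the state-dependent MED of Ref.~\cite{Gao}.

\appendix

\section{Properties of the extended MED}\label{AppA}

{\bf Symmetry and convexity.} Symmetry and nonnegativity are clear. If $G$ and $H$ are feasible in (\ref{Delta}) for two families, then a mixture of $G$ and $H$ is feasible for the same mixture of the families. Since $\Delta_x$ is the minimum of a norm, it is convex. Maxima and Euclidean norms of nonnegative convex functions are convex, and so is the MED.

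\medskip
{\bf Monotonicity.} Post-processing $E^x$ cannot increase $\Delta_x$, because the same post-processing can be applied to $G$. A post-processing of the other observables is a mixture of deterministic relabelings. Each relabeling is a coarse-graining followed by the addition of zero effects, and the addition cannot increase $\Delta_x$, because $G$ can be padded with zeros. By convexity, the maximum in (\ref{new}) equals the maximum over all post-processings. This proves the first half of property 3.

For the second half, apply the adjoint of the unital channel to $G$. The adjoint is unital and trace-preserving, so it contracts $\|\cdot\|_2$ by the Kadison-Schwarz inequality.

\medskip
{\bf Sharp observables.} Let all observables be sharp. The dephasing map $\map D_x(X):=\sum_bE^x_bXE^x_b$ is an orthogonal projection for the norm $\|\cdot\|_2$. Hence
\[
\mu_{xy}^2:=\sum_a\|E^y_a-\map D_x(E^y_a)\|_2^2=1-\sum_a\tau\big(E^y_a\map D_x(E^y_a)\big)
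\]
is the quantity (\ref{old}). As observed in Ref.~\cite{Gao}, coarse-graining can only decrease it, since it adds nonnegative terms to the sum in (\ref{old}).

If $G^x=E^x$, then $G_\lambda\le E^x_{\lambda_x}$, so $G_\lambda$ lies in the range of $\map D_x$. The $y$-th term in (\ref{Delta}) is thus at least $\mu_{xy}^2$, and $\MED\ge\mu$. If the projectors $E^x_b$ have rank one, the range of $\map D_x$ is commutative. Then $G_\lambda=E^x_{\lambda_x}\prod_{y\ne x}\map D_x(E^y_{\lambda_y})$ is a POVM attaining this bound, also when the other observables are coarse-grained. So $\MED=\mu$ for von Neumann measurements.

For the upper bound, measure $E^x$ first and then the other observables in random order. For each order, $G^y_a=\map D_{z_1}\cdots\map D_{z_r}(E^y_a)$, where $z_1,\dots,z_r$ precede $y$. An orthogonal projection $\Pi$ satisfies $\|v-\Pi u\|^2\le\|v-\Pi v\|^2+\|v-u\|^2$. By induction, the $y$-th term in (\ref{Delta}) is at most $\sum_i\mu_{z_iy}^2$. Its average over the order is at most $\mu_{xy}^2+\frac12\sum_{z\ne x,y}\mu_{zy}^2$, a bound that also holds for every coarse-graining. Averaging over $x$ and $y$ gives $\MED^2\le m\mu^2/2$. For $m=2$ the two bounds coincide, and the metric property is then the one proved in Ref.~\cite{Gao}.

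\medskip
{\bf Maximality.} Choose $G_\lambda=E^x_{\lambda_x}\prod_{y\ne x}\tau(E^y_{\lambda_y})$. The $y$-th term in (\ref{Delta}) becomes
\begin{align}\label{var}
\sum_a\Big[\tau\big((E^y_a)^2\big)-\tau(E^y_a)^2\Big]\,.
\end{align}
We have $\sum_a\tau((E^y_a)^2)\le1$, $\sum_a\tau(E^y_a)^2\ge1/k$, and $\tau(X)^2\ge\tau(X^2)/d$ for $X\ge0$. Hence (\ref{var}) is at most $1-1/\min\{k,d\}$, and the same is true for all coarse-grainings.

The value $1-1/d$ in (\ref{var}) requires all nonzero effects to be rank-one projectors. So $\MED^2=1-1/d$ requires every observable to have a von Neumann coarse-graining. The observable is then a random splitting of that measurement, and each is a post-processing of the other. By properties 3 and 4, $\MED^2$ is the average of $1-\frac1d\sum_{a,b}|\<\alpha_a|\beta_b\>|^4$ over the pairs of bases. It equals $1-1/d$ exactly when all pairs are unbiased.

\medskip
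{\bf Faithfulness.} Let $\ell(t):=t^2$ for $|t|\le1$, and $\ell(t):=2|t|-1$ otherwise. On Hermitian operators, the function $X\mapsto\tau\ell(X)$ is convex, with gradient $\ell'(X)$. Since $|\ell'|\le2$, it is $2$-Lipschitz for the norm $\|\cdot\|_1$.

\begin{lemma}\label{lem:round}
Let $G_\lambda\ge0$ be any operators such that $\|G^x_b-E^x_b\|_1\le\sigma\le1$ for all $b$. Then
\[
\Delta_x(\st E)^2\le\frac1{m-1}\sum_{y\ne x}\sum_a\tau\ell(G^y_a-E^y_a)+6k^2\sqrt\sigma\,.
\]
\end{lemma}

\Proof For the strings with $\lambda_x=b$, write $G_\lambda=\sqrt{G^x_b}H_\lambda\sqrt{G^x_b}$, where $(H_\lambda)_{\lambda:\lambda_x=b}$ is a POVM. Then $\widetilde G_\lambda:=\sqrt{E^x_b}H_\lambda\sqrt{E^x_b}$ is feasible in (\ref{Delta}).

The Powers-St{\o}rmer inequality~\cite{PS} states that $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$. Together with H\"older's inequality, it gives
\[
\|\widetilde G^y_a-G^y_a\|_1\le\sum_b\sqrt\sigma\Big(\big\|\sqrt{E^x_b}\big\|_2+\big\|\sqrt{G^x_b}\big\|_2\Big)\le3k\sqrt\sigma.
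\]
The operator $\widetilde G^y_a-E^y_a$ is a contraction, so its squared $2$-norm is $\tau\ell(\widetilde G^y_a-E^y_a)$. The Lipschitz property concludes the proof. \qed

Suppose that $\sigma:=\dist(\st E)\le1$. Coarse-graining does not increase $\dist$, and $\ell(t)\le|t|$ on $[-1,1]$. The lemma therefore gives $\MED^2\le\sigma+6k^2\sqrt\sigma\le7k^2\sqrt\sigma$. For $\sigma>1$ the last bound follows from $\MED\le1$. Conversely, the minimizer in (\ref{Delta}) and the Cauchy-Schwarz inequality give $\dist\le\sqrt{k(m-1)}\,\Delta_x$ for every $x$. This completes the proof of Theorem~\ref{thm:prop}.

\section{Dimension-independent approximation of the MED}\label{AppB}

A {\em program of depth $L$ and size $M$} starts from the Hermitian contractions $I$ and $2E^y_a-I$, and builds further operators in $L$ rounds. Each new operator has the form $P(\sum_jc_jX_j)$, where:
\begin{itemize}
\item the $X_j$ are at most $M$ operators available before that round;
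\item the $c_j$ are real, with $\sum_j|c_j|\le1$;
\item $P$ is a real polynomial of degree at most $M$, with $|P|\le1/2$ on $[-1,1]$.
\end{itemize}
The {\em value} of the program is a sum $\sum_jc'_j\tau(W_j)$ over at most $M$ of its operators, with $\sum_j|c'_j|\le M$.

\begin{lemma}\label{lem:program}
Fix $x$, a rule $\st E\mapsto\st A$ for merging outcomes, and $0<\nu\le1$. There is a program of depth $\poly(m,k,1/\nu)$ and size $\exp[\poly(m,k,1/\nu)]$, independent of $d$ and $\st E$, whose value is within $4\nu$ of $\Delta_x(\st A)^2$. This remains true if every input effect is replaced by an operator between $0$ and $I$ at $\|\cdot\|_1$-distance at most $\zeta$, for some $\zeta=1/\poly(m,k,1/\nu)$.
\end{lemma}

\Proof {\em Removing the constraint.} Set $\Lambda:=(9k^2/\nu)^4$, $w_x:=\Lambda$, and $w_y:=1/(m-1)$ for $y\ne x$. For arbitrary $G_\lambda\ge0$ define
\[
\varphi(G):=\sum_yw_y\sum_a\tau\ell(R^y_a)\,,\qquad R^y_a:=G^y_a-A^y_a\,.
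\]
A minimizer $G^*$ of (\ref{Delta}) for $\st A$ has $\varphi(G^*)=\Delta_x^2\le1$. We claim that, for all $G$,
\begin{align}\label{below}
\varphi(G)\ge\Delta_x^2-\nu\,.
\end{align}
We may assume $\varphi(G)\le1$, so that $\tau\ell(R^x_b)\le1/\Lambda$. From $|t|\le\ell(t)+\sqrt{\ell(t)}$ we get $\|R^x_b\|_1\le2\Lambda^{-1/2}$. Lemma~\ref{lem:round} then gives (\ref{below}).

Put $B:=2(\Lambda+1)$ and $\zeta:=\nu/(Bk)$. Replacing the effects as in the statement changes $\varphi$ by at most $\nu$, uniformly in $G$. From now on, $A^y_a$ and $\varphi$ refer to the replaced effects, while $\Delta_x$ and $G^*$ are unchanged. Thus $\varphi\ge\Delta_x^2-2\nu$ and $\varphi(G^*)\le\Delta_x^2+\nu$.

{\em The iteration.} Choose $\eta$ and $\xi$ so that $\eta B^2=B\xi=\kappa/2$, with $\kappa:=\nu/(2k+7)$. Let $T:=\lceil(1+\ln|\Omega|)/(\eta\nu)\rceil$. Since $\ln|\Omega|\le m\ln k$, we have $T=\poly(m,k,1/\nu)$. For $t=0,1,\dots$ define
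\begin{align*}
G_\lambda(t)&:=\frac1{|\Omega|}\exp\Big[-\eta\sum_{s<t}g_\lambda(s)\Big]\,,\\
g_\lambda(t)&:=\sum_yw_yY^y_{\lambda_y}(t)\,.
\end{align*}
Here $Y^y_a(t)$ is any Hermitian operator such that, in operator norm,
\begin{align}\label{Ycond}
\|Y^y_a(t)\|_\infty\le2\,,\qquad\|Y^y_a(t)-\ell'(R^y_a(t))\|_\infty\le\xi\,.
\end{align}
In particular $\|g_\lambda(t)\|_\infty\le B$, and $\eta B\le1$.

Write $\<X,G\>:=\sum_\lambda\tau(X_\lambda G_\lambda)$ and $Z_t:=\sum_\lambda\tau(G_\lambda(t))$, so that $Z_0=1$. The Golden-Thompson inequality~\cite{GT}, $\tau(e^{X+Y})\le\tau(e^Xe^Y)$ for Hermitian $X$ and $Y$, and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$, give
\[
Z_{t+1}\le Z_t-\eta\<g(t),G(t)\>+\eta^2B^2Z_t\,.
\]
Since $0\le G^*_\lambda\le I$, every Hermitian $H$ satisfies $\tau(e^H)\ge\tau(G^*_\lambda e^H)\ge\tau(G^*_\lambda H)$. Taking $H=\ln G_\lambda(T)$ and summing over $\lambda$, we obtain
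\[
Z_T\ge-\ln|\Omega|-\eta\sum_{t<T}\<g(t),G^*\>\,.
\]
The last two displays imply
\begin{align}\label{regret}
\frac1T\sum_{t<T}\<g(t),G(t)-G^*\>\le\nu+\frac{\eta B^2}T\sum_{t<T}Z_t\,.
\end{align}
By the convexity of $\varphi$ and by (\ref{Ycond}),
\[
\varphi(G(t))-\varphi(G^*)\le\<g(t),G(t)-G^*\>+B\xi(Z_t+1)\,.
\]
Moreover, $Z_t=\sum_b\tau(A^x_b+R^x_b(t))\le2k+\varphi(G(t))$, because $|u|\le1+\ell(u)$. Hence the average $\bar\varphi:=\frac1T\sum_{t<T}\varphi(G(t))$ satisfies
\[
\bar\varphi\le\varphi(G^*)+\nu+\kappa(2k+1+\bar\varphi)\,.
\]
This forces $\bar\varphi\le6$, so the last term is at most $\nu$. In conclusion, $|\bar\varphi-\Delta_x^2|\le3\nu$.

{\em Passing to polynomials.} Let $r:=2e^{2T}+k$. Take Bernstein polynomials $p$ and $\tilde p$, of degree $\poly(r/\xi)$, that approximate $\ell'$ and $\ell$ within $\xi/2$ on $[-r,r]$. On that interval, $|p|\le2$ and $|\tilde p|\le2r$.

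Let $\widetilde R^y_a(t)$ be obtained from $R^y_a(t)$ by truncating the exponential series at degree $J$. The exponents have norm at most $T$, so $\|\widetilde R-R\|_\infty\le2^{-J}$ for $J\ge10T$. Expanding in monomials shows that $p$ and $\tilde p$ are Lipschitz in operator norm on the ball of radius $r$, with constant $\exp[\poly(r/\xi)]$. Thus, for some $J=\poly(r/\xi)$, replacing $R$ by $\widetilde R$ changes $p(R)$ and $\tilde p(R)$ by at most $\xi/2$.

The choice $Y^y_a(t):=p(\widetilde R^y_a(t))$ now satisfies (\ref{Ycond}). Replacing $\ell(R)$ by $\tilde p(\widetilde R)$ in $\bar\varphi$ causes an error of at most $Bk\xi\le\nu$. To obtain a program, divide the exponents by $2T$, the truncated exponentials by $2e^{2T}$, the operators $\widetilde R$ by $r$, the operators $Y$ by $4$, and the operators $\tilde p(\widetilde R)$ by $4r$. Its depth is $2T$ and its size is $\poly(r,1/\xi,|\Omega|,m)$. \qed

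\section{Sample complexity of the estimation}\label{AppC}

Here $\poly$ stands for $\poly(m,k,1/\epsilon)$. There are at most $mk^{km}$ choices of $x$ and of the coarse-graining. For each, take the program of Lemma~\ref{lem:program} with $\nu=\epsilon^2/5$. Estimating all their values within $\nu$ gives $\MED^2$ within $\epsilon^2$, and hence the MED within $\epsilon$. It suffices to do so with probability $9/10$, and to take the median of $O(\log(2/\delta))$ repetitions.

\medskip
{\bf Yes/no tests.} We first turn a measurement into a gate. The coherent permutation of the calls below is borrowed from random purification and dilation~\cite{TWZ,Yoshida}. Random walks have been used in a similar way to rewind unknown evolutions~\cite{Trillo}.

\begin{lemma}\label{lem:gate}
Let $E$ be an effect with $\beta\le\tau(E)\le1-\beta$, and write $\sqrt E=\cos\Theta$ with $0\le\Theta\le\pi/2$. Let $S$ be a known Hermitian unitary on an ancilla. The gate $e^{i\Theta\otimes S}$ can be implemented with diamond-norm error $\xi$ from $\poly(1/\beta,1/\xi)$ yes/no tests of $E$.
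\end{lemma}

\Proof The test has Kraus operators $K_0=\cos\Theta$ and $K_1=\sin\Theta$. Define the isometries $V_\theta:=|0\>\otimes K_0+e^{i\theta}|1\>\otimes K_1$. We begin by implementing $V_0$.

Take $n$ registers: the target, and one half of each of $n-1$ maximally entangled pairs $|\Phi\>$. Prepare a uniform superposition of all permutations $\pi$. Controlled on $\pi$, route register $j$ to call number $\pi(j)$, and route it back after the calls. If the calls return the string $s$, of Hamming weight $w$, the operator applied is
\[
\frac1{\sqrt{n!}}\sum_\pi|\pi\>\bigotimes_jK_{s_{\pi(j)}}=\binom nw^{-1/2}\sum_{|u|=w}|u;s\>\bigotimes_jK_{u_j}\,.
\]
Here $|u;s\>$ is the normalized uniform superposition of the permutations with $s\circ\pi=u$. These states are orthonormal and $s$ is known, so we can map $|u;s\>$ to $|u\>$.

There are $\binom nw$ strings $s$ of weight $w$. After discarding $s$, the resulting channel is therefore $V_0^{\otimes n}$ followed by dephasing of the Hamming weight. Equivalently, it is $V_\theta^{\otimes n}$ with one uniformly random $\theta$.

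On each auxiliary pair and its outcome qubit, measure $X\otimes|\Phi\>\<\Phi|$ or $Y\otimes|\Phi\>\<\Phi|$, where $X$ and $Y$ are Pauli matrices. Given $\theta$, the results are independent of each other and of the target. Their means are $c\cos\theta$ and $c\sin\theta$, with
\[
c=2\tau(K_0)\tau(K_1)\ge2\tau(E)\big(1-\tau(E)\big)\ge\beta\,.
\]
We thus learn $\theta$ with expected error $O(1/(\beta\sqrt n))$. Correcting the phase of the target's outcome qubit implements $V_0$ with an error of the same order.

After $V_0$, apply $S$ controlled on the outcome qubit, and measure that qubit in the eigenbasis of $Y$. The Kraus operators are $e^{\pm i\Theta\otimes S}/\sqrt2$. So a unitary is applied, with a known and uniformly random sign. Repeat until the signs add up to $+1$. A simple random walk fails to reach $+1$ within $h$ steps with probability $O(h^{-1/2})$. It suffices to take $h=O(\xi^{-2})$ and $n=O(h^2/(\beta\xi)^2)$. \qed

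We now prove Theorem~\ref{thm:main}(a). First estimate every $\tau(E^y_a)$ within $\zeta/3$, by testing the maximally mixed state. If the estimate is within $2\zeta/3$ of $0$ or $1$, replace the effect by $0$ or $I$, as Lemma~\ref{lem:program} permits. The other effects satisfy Lemma~\ref{lem:gate} with $\beta=\zeta/3$.

A unitary {\em encodes} an operator if that operator is its block corresponding to a fixed state of the ancillas. The gate $e^{2i\Theta\otimes Z}$ encodes $2E-I$, because $\<+|e^{2i\Theta\otimes Z}|+\>=\cos2\Theta$. Its controlled version is $e^{i\Theta\otimes Z\otimes I}e^{-i\Theta\otimes Z\otimes Z}$, and inverses are obtained by changing the sign of $S$.

Encodings of operators $X_j$, each used once under control, give an encoding of $\sum_jc_jX_j$ whenever $\sum_j|c_j|\le1$. Furthermore, let $U$ encode a Hermitian $X$, and let $P$ be a real polynomial of degree $M$ with $|P|\le1/2$ on $[-1,1]$. By Theorem 56 of Ref.~\cite{GSLW}, $O(M)$ uses of $U$, $U^\dag$, and controlled-$U$ give an encoding of $P(X)$.

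Each round of the program thus multiplies the number of gates $e^{i\Theta\otimes S}$ by $O(M^2)$. Every $W_j$ is then encoded with $M^{O(L)}=\exp(\poly)$ such gates. The Hadamard test on the maximally mixed state estimates $\tau(W_j)$ within $\nu/M$ in $\exp(\poly)$ runs. The whole procedure uses $Q=\exp(\poly)$ gates, and we implement each with error $1/(100Q)$ by Lemma~\ref{lem:gate}. The total is $\exp(\poly)$ tests. \qed

{\bf L\"uders instruments.} Let $w=K_n\cdots K_1$, where each $K_j$ is one of the Kraus operators $\sqrt{E^y_a}$. Prepare a control qubit in the state $|+\>$, a maximally mixed target, and $n$ maximally mixed spare systems. At step $j$, call the box containing $K_j$. Its input is the target if the control is $|1\>$, and the $j$-th spare system if the control is $|0\>$.

On the event that all outcomes are those prescribed by $w$, the unnormalized state of the control has $\<1|\cdot|0\>$ element $s(w)/2$, where
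\[
s(w):=\tau(w)\prod_{j=1}^n\tau(K_j)\,.
\]
This is an instance of the interference of quantum channels~\cite{Oi}. Measuring $X$ or $Y$ on the control estimates $s(w)$ within $\xi$ in $O(\xi^{-2})$ runs. Since $s(K)=\tau(K)^2$, we also obtain estimates in $[0,1]$ of all the $\tau(K_j)$, within $\xi$, in $O(\xi^{-4})$ runs each.

Given $\beta\le1/2$, take $\xi=\beta^{n+1}/(n+1)$. If some estimate of a $\tau(K_j)$ is below $\beta$, report $0$ for $\tau(w)$. The error is $|\tau(w)|\le\tau(K_j)\le2\beta$. Otherwise, divide the estimate of $s(w)$ by the product of the estimates of the $\tau(K_j)$. The error is at most $(n+1)\xi/\beta^n=\beta$. So $\tau(w)$ is obtained within $2\beta$ from $\beta^{-O(n)}$ calls.

Expand the value of the program in such words. Their length is at most $2M^L=\exp(\poly)$, so there are $\exp\exp(\poly)$ of them. A polynomial of degree $M$ bounded by one on $[-1,1]$ has coefficients of total modulus $2^{O(M)}$. If $C\ge1$ bounds the total modulus of the coefficients of each operator before a round, then $2^{O(M)}C^M$ does so afterwards. The final total is therefore $\exp\exp(\poly)$, and $1/\beta=\exp\exp(\poly)$ suffices. Including the repetitions needed for a union bound over the words, the number of calls is $\exp\exp(\poly)$. This proves Theorem~\ref{thm:main}(b). \qed

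\section{Exponential cost of high accuracy}\label{AppD}

We hide a bit in a large table by iterating Shamir's secret sharing~\cite{Shamir}. A linear system, modeled on the sum-check protocol~\cite{LFKN}, certifies the bit robustly. We then express the feasibility of that system as a compatibility problem. For comparison, classical constant-time algorithms for sparse linear programs have costs of the form $\exp[\poly(1/\epsilon)]$~\cite{YY}.

\medskip
{\bf The hidden bit.} Fix $n$ and a prime $q$ with $2n\le q\le4n$. For $\gamma\in\{0,1\}$, define functions $f_j:\mathbb F_q^n\to\mathbb F_q$ by $f_n:=\gamma$ and
\[
f_{j-1}(z):=\alpha_j(z_{j+1},\dots,z_n)+z_jf_j(z)\,,
\]
where all values of the functions $\alpha_j$ are independent and uniform. The function $f_j$ depends only on $z_{j+1},\dots,z_n$. With $\st e_j$ the $j$-th unit vector, we therefore have
\begin{align}\label{line}
f_{j-1}(z+t\st e_j)=f_{j-1}(z)+tf_j(z)\,.
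\end{align}

\begin{lemma}\label{lem:secret}
The joint distribution of any fewer than $2^n$ values of $f_0$ does not depend on $\gamma$.
\end{lemma}

\Proof Regard the values of $f_j$ as the nodes at height $j$ of a $q$-ary tree. We show by induction that the distribution of fewer than $2^j$ leaves below such a node does not depend on its value. This is vacuous for $j=0$. For $j>0$, at most one child has $2^{j-1}$ or more of the chosen leaves below it. Given the values of the children, their subtrees are independent. By induction, only the value of the exceptional child matters, and that value is uniform. \qed

{\bf The linear system.} Introduce variables $p_{j,z}(u)$ for $0\le j\le n$, and $r_{j,z}(\alpha,\beta)$ for $1\le j\le n$, where $u,\alpha,\beta\in\mathbb F_q$. All variables take values in $[0,1]$. For all $j\ge1$, $z$, $t$, and $u$, impose
\begin{gather}
\sum_{\alpha,\beta}r_{j,z}(\alpha,\beta)=1\,,\qquad\sum_\alpha r_{j,z}(\alpha,u)=p_{j,z}(u)\,,\label{lp1}\\
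\sum_{\alpha,\beta:\,\alpha+t\beta=u}r_{j,z}(\alpha,\beta)=p_{j-1,z+t\st e_j}(u)\,,\label{lp2}\\
p_{0,z}(u)=\delta_{u,f_0(z)}\,,\qquad p_{n,z}(u)=\delta_{u,0}\,.\label{lp3}
\end{gather}
The {\em violation} of an assignment is the sum, over the equations, of the absolute difference between the two sides.

If $\gamma=0$, there is a solution with values in $\{0,1\}$. Indeed, by (\ref{line}), one can take $p_{j,z}$ concentrated on $f_j(z)$ and $r_{j,z}$ concentrated on $(f_{j-1}(z),f_j(z))$.

If $\gamma=1$, every assignment has violation at least $q^n/2$. To see this, average (\ref{lp2}) over $t$, with $u=f_{j-1}(z+t\st e_j)$. By (\ref{line}), a pair with $\beta\ne f_j(z)$ occurs for only one $t$. Using (\ref{lp1}), we find
\[
\frac1q\sum_tp_{j-1,z+t\st e_j}\big(f_{j-1}(z+t\st e_j)\big)\le p_{j,z}(f_j(z))+\frac1q+v_{j,z},
\]
where $v_{j,z}$ is the violation of Eqs.~(\ref{lp1}) and (\ref{lp2}) with indices $j,z$. Put $c_j:=\sum_zp_{j,z}(f_j(z))$. Summing over $z$ and $j$ gives $c_0-c_n\le nq^{n-1}+\sum_{j,z}v_{j,z}$. On the other hand, $c_0-c_n$ is at least $q^n$ minus the violation of (\ref{lp3}). Since $n/q\le1/2$, the claim follows.

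Each variable occurs between $2$ and $q+2$ times, and there are $O(n^4q^n)$ occurrences in total. We make the system sparse in three steps.
\begin{enumerate}
\item Using new variables for partial sums, break every sum into a chain of equations with two summands on the left.
\item Give each occurrence of each variable its own copy, and link the copies by a chain of equalities.
\item Whenever a variable $y$ stands on a right-hand side, replace it there by $1-\bar y$, with a new variable $\bar y$, and add the equation $y+\bar y=1$.
\end{enumerate}
The result is a system of $d=O(n^4q^n)$ equations
\begin{align}\label{sparse}
\sum_{v\in e}y_v=b_e\,,\qquad b_e\in\{0,1\}\,,
\end{align}
where the equation $e$ contains $|e|\in\{1,2,3\}$ variables. Each variable lies in two or three equations, and two variables share at most one. Only the numbers $b_e$ depend on $f_0$, and each depends on at most one of its values.

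For $\gamma=0$, the above solution extends to (\ref{sparse}). Conversely, an assignment for (\ref{sparse}) gives one for the original system, by keeping the first copy of each variable. Undoing steps 3 and 1 does not increase the violation, and undoing step 2 multiplies it by at most $q+2$. For $\gamma=1$, every assignment in $[0,1]$ therefore violates (\ref{sparse}) by at least $q^n/(2q+4)=\Omega(d/n^5)$.

\medskip
{\bf The observables.} Call two variables adjacent if they share an equation. This graph has degree at most $6$. It can thus be colored with $37$ colors so that variables at distance one or two have different colors.

Take a Hilbert space with one basis vector $|e\>$ per equation. For a variable $v$ lying in the equations $e_0,e_1$, and possibly $e_2$, and for a cube root of unity $\omega$, put $|v,\omega\>:=\sum_i\omega^i|e_i\>/\sqrt{|e_i|}$. Then
\begin{align}\label{avg}
\frac13\sum_\omega|v,\omega\>\<v,\omega|=\sum_{e\ni v}\frac{|e\>\<e|}{|e|}\,.
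\end{align}
Define
\[
E_{c,\omega}:=\frac13\sum_{v~{\rm of~color}~c}|v,\omega\>\<v,\omega|\,,\qquad F_1:=\sum_e\frac{b_e}{|e|}\,|e\>\<e|\,,
\]
and $F_0:=I-F_1$. By (\ref{avg}), $E$ is an observable with $111$ outcomes. It does not depend on $f_0$.

Let $\gamma=0$, and let $(y_v)$ solve (\ref{sparse}). Define $G_{c,\omega,1}$ and $G_{c,\omega,0}$ by inserting the weights $y_v$ and $1-y_v$, respectively, in the sum defining $E_{c,\omega}$. By (\ref{avg}), the marginals of $G$ are $E$ and $F$. The pair is compatible.

Let $\gamma=1$, and let $G$ be any POVM with first marginal $E$. Since $0\le G_{c,\omega,1}\le E_{c,\omega}$, we can write
\[
G_{c,\omega,1}=\frac13\sum_{v,v'~{\rm of~color}~c}H^{c,\omega}_{vv'}\,|v,\omega\>\<v',\omega|\,,
\]
with $0\le H^{c,\omega}\le I$. For $v$ of color $c$, set $y_v:=\frac13\sum_\omega H^{c,\omega}_{vv}\in[0,1]$. An equation contains at most one variable of each color. Hence the marginal $F'_1:=\sum_{c,\omega}G_{c,\omega,1}$ satisfies $\<e|F'_1|e\>=\sum_{v\in e}y_v/|e|$, and
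\[
\|F_1-F'_1\|_2\ge\frac1{3d}\sum_e\Big|b_e-\sum_{v\in e}y_v\Big|=\Omega(n^{-5})\,.
\]
It follows that $\MED(E,F)=\Omega(n^{-5})$. By property 2, also $\dist(E,F)=\Omega(n^{-20})$.

\medskip
{\bf Indistinguishability.} We use the polynomial method~\cite{Beals}. The operators $\sqrt{F_0}$ and $\sqrt{F_1}$ are diagonal, and each entry depends on at most one value of $f_0$. So each entry of the Choi operator depends on at most two values. The probability of any result of a strategy is then a sum of terms, each depending on at most $2N$ values. If $2N<2^n$, Lemma~\ref{lem:secret} shows that its average is the same for $\gamma=0$ and $\gamma=1$.

For $n=\lfloor c\,\epsilon^{-1/5}\rfloor$, with $c$ a small constant, an estimate of the MED within $\epsilon$ reveals $\gamma$. Hence $N\ge2^{n-1}$, which is the first bound in Theorem~\ref{thm:lower}(a).

\medskip
{\bf Binary observables.} Let $\st B$ consist of the $111$ observables $(I-E_a,E_a)$, with $a=(c,\omega)$, and of $F$. For $\gamma=0$ this family is compatible. We now show that $\dist(E,F)=O(\dist(\st B))$.

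Let $\Pi_a$ project on the range of $E_a$. The vectors $|v,\omega\>$ in $E_a$ form an orthogonal basis of that range. For $a\ne a'$, the coloring ensures that each vector of one basis overlaps at most one vector of the other. Two overlapping vectors are never parallel, because every variable lies in at least two equations, and distinct variables share at most one. Their normalized overlap belongs to a finite set independent of $n$. Hence $\|\Pi_a\Pi_{a'}\|_\infty\le\chi$ for an absolute constant $\chi<1$, and so $\Pi_a+\Pi_{a'}\le(1+\chi)I$.

Let $G$ attain $\sigma:=\dist(\st B)$, and let $X$ be the sum of the $G_\lambda$ with $\lambda_a=\lambda_{a'}=1$. Then
\[
(1-\chi)\tau(X)\le\tau\big(G^a_1(I-\Pi_a)\big)+\tau\big(G^{a'}_1(I-\Pi_{a'})\big)\le2\sigma\,.
\]
Under the probability distribution $\tau(G_\lambda)$, the number of ones among the first $111$ bits thus exceeds one with probability $O(\sigma)$. Its mean is $1+O(\sigma)$, since $\sum_aE_a=I$. So it equals one, except with probability $O(\sigma)$.

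Report the position of that one (or a fixed position if the number of ones is not one), together with the last bit. This gives a POVM whose marginals are within $O(\sigma)$ of $E$ and $F$ in $\|\cdot\|_1$, as claimed.

For $\gamma=1$ we conclude that $\dist(\st B)=\Omega(n^{-20})$. Adding trivial observables does not change $\dist$, so $\MED=\Omega(n^{-20})$ for every fixed $m\ge112$. Only $F$ depends on $f_0$, and the indistinguishability argument applies unchanged. This completes the proof of Theorem~\ref{thm:lower}(a). \qed

\section{Necessity of outcomes and of post-measurement states}\label{AppE}

{\bf Outcomes.} Let $S$ and $S'$ be the qubit observables with effects $(I+\st n_a\cdot\vec\sigma)/4$ and $(I-\st n_a\cdot\vec\sigma)/4$, where the unit vectors $\st n_a$ form a regular tetrahedron. They are incompatible, since each joint effect would lie below two rank-one operators with different ranges, and would vanish. With the outcome ignored, both give the channel $\map L(\rho)=(\rho+I\Tr\rho)/3$. The pair $(S,S')$ then cannot be distinguished from the compatible pair $(S,S)$.

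Now let $k=4r$, and choose a uniformly random $r$-to-one map $h:\{1,\dots,k\}\to\{1,\dots,4\}$. Replace the second observable of each pair by its splitting, with effects $S_{h(i)}/r$ or $S'_{h(i)}/r$. The given measure is zero for the compatible pair. For the other pair it is at least its value on $(S,S')$, which is a positive constant.

Compare the second box with a reference box that applies $\map L$ and returns an independent uniform label. Let $N\le r$. For distinct labels $i_1,\dots,i_N$, each possible value of $(h(i_1),\dots,h(i_N))$ has probability at least $((r-N)/k)^N$. The completely positive map associated to these labels, averaged over $h$, therefore dominates $(1-N/r)^Nk^{-N}\map L^{\otimes N}$.

In the reference experiment, every string of labels has probability $k^{-N}$, for any strategy, because $\map L$ with a fixed label is a channel. The labels are thus distinct with probability at least $1-N^2/(2k)$. It follows that both experiments are within $O(N^2/k)$ of the reference in total variation distance. This proves Theorem~\ref{thm:lower}(b). \qed

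{\bf Post-measurement states.} Fix a traceless Hermitian unitary $Z$, and let the first observable be $(I\pm Z)/2$. The second is either the fair coin $(I/2,I/2)$ or $(I\pm R)/2$, where $R=UZU^\dag$ with $U$ Haar random.

In the first case the MED is zero. In the second, Eq.~(\ref{old}) gives $\MED^2=[1-\tau(ZRZR)]/4\le1/2$. Since $\mathbb E[RZR]=-Z/(d^2-1)$, the mean of $\MED^2$ exceeds $1/4$. So $\MED\ge1/4$ with probability at least $3/7$. An estimator with error $1/10$ and confidence $9/10$ therefore distinguishes the two cases with constant advantage.

Odd tensor moments of $R$ vanish. By Schur-Weyl duality, the eigenvalues of $\mathbb E[R^{\otimes2j}]$ are ratios $s_\mu(Z)/s_\mu(I)$ of Schur polynomials. In the Frobenius character formula for $s_\mu(Z)$, only permutations whose cycles all have even length contribute. The sum of $d^{\#{\rm cycles}}$ over these permutations is $(2j-1)!!\,d(d+2)\cdots(d+2j-2)$. Bound each character by its dimension, and use the hook-content formula for $s_\mu(I)$. For $2j\le N<d$, this gives
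\[
\big\|\mathbb E[R^{\otimes2j}]\big\|_\infty\le(2j-1)!!\,u^j\,,\qquad u:=\frac{d+N}{(d-N)^2}\,.
\]
For all signs $s_1,\dots,s_N$ we deduce
\begin{align*}
\Big\|\mathbb E\bigotimes_{t=1}^N(I+s_tR)-I\Big\|_\infty&\le\sum_{j\ge1}\binom N{2j}(2j-1)!!\,u^j\\
&\le e^{N^2u/2}-1\,.
\end{align*}
The probability of any result of a strategy has the form $\sum_s\Tr[W_s\bigotimes_t(I+s_tR)/2]$ with $W_s\ge0$, and the coin corresponds to $R=0$. The probabilities in the two cases thus differ by at most $e^{N^2u/2}-1$. A constant advantage requires $N=\Omega(\sqrt d)$, proving Theorem~\ref{thm:lower}(c). \qed

\end{document}
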